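# Switching cost aware rounding under grid refinement: sublinear algorithms and PSPACE-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Switching cost aware rounding replaces a relaxed control by a cheapest binary control whose integrated deviation is at most θ times the mesh size. For fixed θ and a fixed number of modes, the shortest path approach of Bestehorn, Hansknecht, Kirches and Manns solves this problem on N equidistant intervals in time linear in N. We ask whether every interval has to be visited. For time-independent switching costs and a piecewise polynomial relaxed control, the answer is no. If at most m modes are mixed on each piece, the exponent of N drops to 1 − 1/(3m − 3), and to 1 − 1/(m − 1) for piecewise constant controls. An exact optimizer is returned in compressed form. In particular, piecewise constant mixtures of two modes can be rounded in time polynomial in log N. This last statement does not extend to every fixed number of modes unless P = PSPACE. For each rational θ > 1 with 2θ ∉ ℕ, we construct a fixed set of vector-valued control realizations for which computing the least total variation of a rounding is PSPACE-hard under Turing reductions. The input consists only of a constant relaxed control and N in binary.

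**Keywords** Optimal control · Switching costs · Mixed-integer programming · Straight-line programs · Computational complexity

**Mathematics Subject Classification** 49M25 · 90C11 · 68Q17 · 68R15

## 1 Introduction

We study the rounding problem

$$\min_{\omega}\; C(\omega)\quad\text{s.t.}\quad \sup_{t\in[0,1]}\Big\|\int_0^t\big(\alpha(s)-\omega(s)\big)\,\mathrm ds\Big\|_\infty\le\theta h. \tag{SCARP}$$

The given *relaxed control* α takes values in the standard simplex of $\mathbb R^M$. The *binary control* ω selects one of M modes on each of N intervals of length $h=1/N$, and C charges for the switches between modes. The problem arises as the second step of the decomposition approach to mixed-integer optimal control. There, α solves a convexified problem, and the constraint makes the state trajectories of the rounded controls converge as $h\to0$ [20].

Bestehorn, Hansknecht, Kirches and Manns introduced (SCARP) as an integer program [4]. In [5] they reformulated it as a shortest path problem in a directed acyclic graph (DAG) with N layers, which gives a runtime of $O(N(2\theta+3)^{2M})$. Bestehorn and Kirches [7] give matching algorithms for related rounding problems and prove NP-hardness for sequence-dependent costs when M is part of the input. Non-uniform refinement [6] reduces the number of cells, but changes the feasible set. To our knowledge, every published exact method for (SCARP) takes time at least proportional to N.

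Linear time is optimal if the input lists N unrelated values of α. Under grid refinement the situation is different. The relaxed control is computed once, usually as a piecewise constant or piecewise polynomial function, and afterwards only N grows. The instance is then described by $O(\log N)$ bits, and the N layers of the DAG are generated from these bits. This suggests the following question.

*For fixed M and θ, can (SCARP) be solved without visiting all layers? Can it be solved in time polynomial in* $\log N$?

### 1.1 Contribution

We treat switching costs that do not depend on time. Let m be the largest number of modes that α mixes on one piece.

The first answer is yes (Theorem 4). Up to factors polynomial in the input length, we solve (SCARP) exactly in time $N^{1-1/(m-1)}$ for piecewise constant α. For piecewise polynomial α with a fixed bound on its derivative, the time is $N^{1-1/(3m-3)}$. For piecewise constant controls, two modes thus need polylogarithmic time and three modes about $\sqrt N$. The first exponent cannot be improved by any method that only reuses repeated sequences of layers (Proposition 9).

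The second answer is no in general, unless P = PSPACE (Theorem 10). For every rational $\theta>1$ with $2\theta\notin\mathbb N$, computing the optimal value is PSPACE-hard under Turing reductions for some fixed M, a fixed total variation cost, and constant α. The input of this problem is a bounded number of integers. The values $\theta=5/4$ and $\theta=5/3$ from the benchmark in [5] are covered.

The algorithm draws on known ideas. Lifshits et al. [15] accelerate dynamic programs by compressing their input. The relation between factor counts and Lempel–Ziv factorizations is due to Raskhodnikova et al. [18], see also [13], and Rytter [19] turns factorizations into balanced grammars. Our factor count parallels the one for billiard words [2]. For two modes, the compression reflects the classical structure of Sturmian words [16]. The additional step here is to compute the factorization without reading the word.

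The closest predecessor of the hardness result is the work of Nguyen and Pak [17]. They show that Presburger sentences of fixed shape are complete for the levels of the polynomial hierarchy, and we use their continued fraction encoding. PSPACE-hardness is known for such sentences if multiplication by a quadratic irrational is allowed [10]. We keep the data rational and add a fixed finite automaton instead, which we then simulate by rounding. Decidability questions for automata on related words are studied in [3].

### 1.2 Structure of the remainder

Section 2 describes the DAG by a word. Section 3 compresses this word and proves the runtime bounds. Section 4 proves the hardness result, and Sect. 5 lists what remains open.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $e_i$ for the i-th unit vector. For real x, the fractional part is $\{x\}$ and the distance to $\mathbb Z$ is $\|x\|_{\mathbb Z}$. Floors, ceilings and inequalities of vectors are taken componentwise. A *factor* of a word is a block of consecutive letters. Numbers are encoded in binary. The symbol $O^*$ suppresses factors polynomial in $\log N$ and in the encoding length of the remaining input.

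## 2 (SCARP) as a product along a word

**Assumption 1** The number M and the rational number $\theta\ge1$ are fixed. A binary control with modes $i_1,\dots,i_N$ costs

$$c^s(i_1)+\sum_{t=2}^N c(i_{t-1},i_t)+c^f(i_N),$$

with rational $c^s,c,c^f$. The relaxed control α is piecewise polynomial and is given by its rational breakpoints and full lists of rational coefficients. On each piece, at most m components are not identically zero, where $2\le m\le M$.

We measure time in units of h and put $A(t)=N\int_0^{t/N}\alpha(s)\,\mathrm ds$. A *path* is a sequence of vectors $L(t)\in\mathbb Z^M$, indexed by consecutive integers, with $L(t)-L(t-1)=e_{i_t}$. It is *feasible for A* if

$$\|L(t)-A(t)\|_\infty\le\theta\quad\text{for all }t, \tag{Slack}$$

and *strictly feasible* if all these inequalities are strict. Feasibility means $\underline L(t)\le L(t)\le\overline L(t)$, where

$$\underline L_i(t)=\lceil A_i(t)-\theta\rceil,\qquad \overline L_i(t)=\lfloor A_i(t)+\theta\rfloor .$$

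The feasible points of (SCARP) correspond to the feasible paths on $\{0,\dots,N\}$ with $L(0)=0$, and the vectors $L(t)$ are the labels of [5, Sect. 3]. Such a path exists because $\theta\ge1$ [5, Proposition 6]. We denote the optimal value by $\mathrm{OPT}(\alpha,N)$.

**Definition 2** (Layer word, straight-line program) The *layer word* is $w=w_1\cdots w_N$ with letters

$$w_t=\big(\overline L(t)-\overline L(t-1),\ \overline L(t)-\underline L(t)\big). \tag{2.1}$$

A *straight-line program* (SLP) for w is a list of words ending with w, each specified as a single letter or as the concatenation of two earlier words. Its *size* is the length of the list, and its *depth* is the height of the derivation tree of w.

**Proposition 3** *Let Assumption 1 hold, and let an SLP for the layer word of size g and depth $O^*(1)$ be given. In time $O^*(g)$ one can compute $\mathrm{OPT}(\alpha,N)$ and a data structure that, given t, returns the mode $i_t$ of one fixed optimal control in time $O^*(1)$.*

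*Proof* Describe a path at time t by the state $(\overline L(t)-L(t),i_t)$, with a dummy mode $i_0=0$ and $c(0,j)=c^s(j)$. All states lie in the fixed set $\{0,\dots,\lfloor2\theta\rfloor\}^M\times\{0,\dots,M\}$. To a letter $(y,y')$ assign the matrix whose entry from $(x,i)$ to $(x',j)$ is $c(i,j)$ if $j\ge1$ and $x'=x+y-e_j\le y'$, and is ∞ otherwise. The min-plus product of these matrices along w gives the least cost from $(\overline L(0),0)$ to each final state. Adding $c^f$ and minimizing gives the optimal value.

We store one matrix for each word of the SLP. To answer a query, fix an optimal final state and descend the derivation tree towards position t. At each node the two end states are known, and we choose the first intermediate state that attains the minimum. All queries then refer to the same optimal path. □

## 3 Sublinear runtime estimates

**Theorem 4** *Let Assumption 1 hold. The optimal value and the data structure of Proposition 3 can be computed deterministically*

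1. *in time $O^*\big(N^{1-1/(m-1)}\big)$ if α is piecewise constant;*
2. *in time $O^*\big(N\,(\Lambda/N)^{1/(3m-3)}\big)$ if an integer $\Lambda\ge1$ is given with $\|\dot\alpha\|_\infty\le\Lambda$ on every piece.*

**Outline of the proof of Theorem 4.** We first construct a small SLP when A is affine. We then cut the layer word of a curved A into parts that coincide exactly with words of the affine kind.

### 3.1 Compression of linear words

**Definition 5** (Linear word) Let $a,b,b'\in\mathbb Q^M$, where $\sum_i a_i=1$ and a has at most m nonzero entries. The word $w_1\cdots w_n$ obtained from (2.1) with $\overline L(t)=\lfloor ta+b\rfloor$ and $\underline L(t)=\lceil ta+b'\rceil$ is called *m-linear*.

**Lemma 6** *An m-linear word has $O(\ell^{m-1})$ distinct factors of length ℓ.*

*Proof* Assume that $a_i=0$ for $i>m$. The factor $w_{s+1}\cdots w_{s+\ell}$ depends only on $sa$ modulo $\mathbb Z^M$. This class has a representative x with $x_1,\dots,x_{m-1}\in[0,1)$, $x_m=-\sum_{i<m}x_i$, and $x_i=0$ for $i>m$.

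Consider the hyperplanes in $\mathbb R^{m-1}$ on which $x_i+ka_i+b_i$ or $x_i+ka_i+b_i'$ is an integer, for $i\le m$ and $0\le k\le\ell$. Only $O(\ell)$ of them meet the unit cube. Their arrangement has $O(\ell^{m-1})$ faces of all dimensions, and the face containing x determines the factor. □

**Lemma 7** *Given $a,b,b'$ and n, an SLP of depth $O(\log n)$ for the corresponding m-linear word can be computed in time $O^*(n^{1-1/(m-1)})$.*

*Proof* We cut the word into *phrases* from left to right. After position t, the next phrase is the longest word $w_{t+1}\cdots w_{t+\ell}$ that equals $w_{s+1}\cdots w_{s+\ell}$ for some $0\le s<t$. If there is none, the phrase is the letter $w_{t+1}$.

*Finding a phrase.* The two factors agree if and only if there is $y\in\mathbb Z^M$ with

$$\overline L(s+k)=\overline L(t+k)+y\ \ (0\le k\le\ell),\qquad \underline L(s+k)=\underline L(t+k)+y\ \ (1\le k\le\ell).$$

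Put $\xi=(s-t)a-y$ and $r_{ik}=\{(t+k)a_i+b_i\}$. The first group of equations says that

$$-\min_k r_{ik}\le\xi_i<1-\max_k r_{ik}\quad\text{for all } i.$$

The second group gives a box for ξ in the same way. Each of the extrema is the value of an integer program in two variables. Once they are known, the existence of s is an integer program in the $M+1$ variables $(s,y)$. Strict inequalities are removed by clearing denominators. Integer programs with a fixed number of variables are solvable in polynomial time [14], so bisection on ℓ finds the phrase and its source s in time $O^*(1)$.

*Counting phrases.* Fix ℓ and consider the phrases with length in $[\ell,2\ell)$. All but at most four of them begin after a position t with $\ell-1\le t\le n-3\ell$. Such a phrase, extended by the next letter, has no earlier occurrence. The extended phrase is contained in each of the ℓ windows $w_{s+1}\cdots w_{s+3\ell}$ with $t-\ell<s\le t$. Hence each of these windows is the first occurrence of its content. Different phrases of this length class give disjoint ranges of s.

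By Lemma 6 the class has $O(\ell^{m-2})$ phrases, and it also has at most $n/\ell$. Summing the smaller bound over $\ell=1,2,4,\dots$ gives $O(\log n)$ phrases for $m=2$ and $O(n^{1-1/(m-1)})$ phrases for $m\ge3$.

*Building the SLP.* As in [19], we store the current prefix in an AVL tree with shared subtrees. Extracting a factor and appending it creates $O(\log n)$ nodes. A phrase that overlaps its source is a prefix of a power of $w_{s+1}\cdots w_t$, and is obtained by $O(\log n)$ doublings and one extraction. The nodes of the final tree form the SLP. □

### 3.2 Piecewise polynomial controls

The next lemma uses the classical observation that lattice points in a thin strip are collinear, see [11].

**Lemma 8** *Let F be a rational polynomial of degree at most r, where $r\ge1$. Let $I=\{t_0,\dots,t_1\}$ consist of at most ℓ integers, and let $|F''|\le1/(2\ell^3)$ on $[t_0,t_1]$. Let T be the tangent of F at $t_0$, and put $\varepsilon=1/(3\ell)$. In polynomial time one can split I into $O(r)$ intervals, on each of which $\lfloor F\rfloor$ agrees with $\lfloor T+\varepsilon\rfloor$ or with $\lfloor T-\varepsilon\rfloor$.*

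*Proof* Taylor's formula gives $|F-T|\le1/(4\ell)<\varepsilon$ on $[t_0,t_1]$. The parallelogram

$$\{(t,y):t_0\le t\le t_1,\ |y-T(t)|\le\varepsilon\}$$

has area less than 1, so every triangle in it has area less than 1/2. Its lattice points therefore lie on the graph of a rational affine function Y; they are not vertically aligned because $2\varepsilon<1$. We find Y by computing the leftmost and rightmost lattice points with [14]. If there are fewer than two, any Y through them will do.

By isolating the real roots of $F-Y$, split I into $O(r)$ intervals on each of which either $F\ge Y$ or $F<Y$. An integer in $(F(t),T(t)+\varepsilon]$ must equal $Y(t)$, which is impossible in the first case. An integer in $(T(t)-\varepsilon,F(t)]$ must equal $Y(t)$, which is impossible in the second. □

*Proof of Theorem 4* Group the grid points by the pieces of α. If α is piecewise constant, the letters within one group form an m-linear word. Apply Lemma 7 to each group, compute the letters between groups directly, and join the parts by a balanced tree. Proposition 3 gives the first claim.

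For the second claim we may assume $N\ge2\Lambda$, since otherwise we can afford to write down the layer word. Cut the groups into $O^*(N/\ell)$ blocks of at most $\ell=\lfloor(N/(2\Lambda))^{1/3}\rfloor$ grid points. On a block, $|A_i''|\le\Lambda/N\le1/(2\ell^3)$.

Apply Lemma 8 to the 2M functions $\theta\pm A_i$, whose floors are $\overline L_i$ and $-\underline L_i$, and take the common refinement of the resulting partitions. It has $O^*(1)$ parts. On each part the layer word is m-linear, with a equal to the value of α at the start of the block. Proceeding as before takes time $O^*\big((N/\ell)\,\ell^{1-1/(m-1)}\big)$. □

### 3.3 A matching bound for straight-line programs

**Proposition 9** *Let $M\ge3$ and $\theta\ge1$. For every N there is a constant rational relaxed control such that every SLP for its layer word has size $\Omega(N^{1-1/(M-1)})$.*

*Proof* Put $d=M-1$, $\ell=\lceil36d^3(3N)^{1/d}\rceil$ and $\varepsilon=18d^2/\ell$. Draw $\alpha_1,\dots,\alpha_d$ independently and uniformly from $[0,1/d]$, and let $\alpha_M=1-\sum_{i\le d}\alpha_i$. For an integer $q\ge1$, the probability that $\|q\alpha_i\|_{\mathbb Z}\le x$ is at most $2dx$. Thus each of the following events has probability at most 1/3:

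- (a) $\|q\alpha_i\|_{\mathbb Z}\le1/\ell$ for some $i\le d$ and some $1\le q\le\ell/(6d^2)$;
- (b) for some $q\in[N]$, $\|q\alpha_i\|_{\mathbb Z}\le\varepsilon$ for all $i\le d$.

Both events are closed sets, so some rational α avoids them.

For each $i\le d$, Dirichlet's theorem gives coprime p, q with $1\le q\le\ell$ and $|q\alpha_i-p|\le1/\ell$. Since (a) fails, $q>\ell/(6d^2)$. For $0\le k<q$ the point $k\alpha_i$ is within $1/q$ of $kp/q$. Modulo 1, these points therefore leave no gap longer than $3/q<\varepsilon$.

Suppose that the factors of length ℓ after positions $s<t$ agree. Put $x=\{s\alpha_i+\theta\}$ and $x'=\{t\alpha_i+\theta\}$. Then $\lfloor x+k\alpha_i\rfloor=\lfloor x'+k\alpha_i\rfloor$ for $0\le k\le\ell$, and hence $|x-x'|\le\varepsilon$. This holds for all $i\le d$, so (b) holds with $q=t-s$, a contradiction.

All $N-\ell+1$ factors of length ℓ are therefore distinct. Every such factor crosses the junction of some concatenation in the SLP, and one junction accounts for fewer than ℓ factors, as in [9]. The size is at least $(N-\ell+1)/\ell$. □

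## 4 Hardness for constant relaxed controls

Proposition 9 does not exclude faster algorithms of another kind. For large M, the following theorem limits all algorithms.

**Theorem 10** *Let $\theta>1$ be rational with $2\theta\notin\mathbb N$. There are M and control realizations $v_1,\dots,v_M\in\{0,1,2\}^M$ such that the following holds for the total variation cost $c(i,j)=\|v_i-v_j\|_\infty$, $c^s=c^f=0$. The function $\mathrm{OPT}(\alpha,N)$, for constant rational α and N in binary, is computable in polynomial space, and every language in PSPACE can be decided in polynomial time from two of its values.*

**Outline of the proof of Theorem 10.** Section 4.1 shows that it is hard to run a fixed automaton on the merge of a fixed number of arithmetic progressions. Section 4.2 constructs an affine A whose cheapest conceivable paths are forced to run this automaton. Section 4.3 removes the constant term of A.

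### 4.1 Automata on merged progressions

An *automaton* over $[d]$ is a finite set of states with a partial transition function δ. It *blocks* where δ is undefined. It *survives* a bi-infinite word if there is a bi-infinite sequence of states that follows δ along the word.

**Definition 11** (Merged word) Let $\sigma_j+P_j\mathbb Z$, $j\in[d]$, be pairwise disjoint progressions with integers $0\le\sigma_j<P_j$. We call their elements *events*. The *merged word* lists the indices j of all events in increasing order of the events.

**Proposition 12** *There are a number d and an automaton $\mathcal A$ over $[d]$ such that it is PSPACE-hard to decide, given $(\sigma_j,P_j)_{j\in[d]}$, whether $\mathcal A$ survives the merged word. Moreover, $\mathcal A$ blocks whenever it reads the same letter twice in succession.*

We use the following consequence of Barrington's theorem [1].

**Theorem 13** (Cai and Furst [8]) *For every language $\mathcal L$ in PSPACE there are a polynomial π and a polynomial-time computable function f, whose values are maps from $\{1,\dots,5\}$ to itself, such that $x\in\mathcal L$ if and only if*

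$$f(x,2^{\pi(|x|)}-1)\circ\dots\circ f(x,1)\circ f(x,0)$$

*maps 1 to 1.*

A *short formula* is a Boolean combination of linear inequalities and congruences over the integers whose shape is fixed. Only its coefficients and moduli depend on the input. The next lemma is the encoding of Nguyen and Pak [17, Sect. 4]. We prove the bounded version that we need.

**Lemma 14** *Let $U\subseteq[Z]$ be nonempty and given as a union of finite arithmetic progressions. In polynomial time one can compute a short formula Φ and an integer $b_0$ such that, for all $b\ge b_0$ and $z\in[Z]$,*

$$z\notin U\iff\forall\mathbf p\in\{0,\dots,b-1\}^2\ \ \exists\mathbf q\in\{0,\dots,b-1\}^2:\ \Phi(z,\mathbf p,\mathbf q).$$

*Proof* Traverse the progressions one after another, joining them by single steps. Then U is the set of points visited by a walk that starts at $z_0$ and, for $k=1,\dots,r$, takes $n_k\ge1$ steps of size $g_k\in\mathbb Z$ to reach $z_k$. We may assume $r\ge1$. The number $R=1+Z\prod_k z_k$ exceeds Z and is coprime to every $z_k$.

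Starting from $\mathbf u_0=(1,0)$ and $\mathbf d_0=(0,1)$, define

$$\mathbf d_k=\mathbf d_{k-1}+m_k\mathbf u_{k-1},\qquad\mathbf u_k=\mathbf u_{k-1}+n_k\mathbf d_k .$$

Choose $m_k\in[R]$ so that $z_0(\mathbf d_k)_1\equiv g_k \pmod R$. This is possible because, inductively, $z_0(\mathbf u_{k-1})_1\equiv z_{k-1}$ is invertible modulo R. All these numbers have polynomial length. Let

$$\Gamma=\{\mathbf u_{k-1}+j\mathbf d_k: k\in[r],\ 0\le j\le n_k\}.$$

For $z\in[Z]$ we have $z\in U$ if and only if $z\equiv z_0p_1\pmod R$ for some $\mathbf p\in\Gamma$.

Put $\nu(\mathbf p)=\det(\mathbf p,\mathbf u_r)$ and $K=\{\mathbf p\in\mathbb Z^2:p_1\ge1,\ \nu(\mathbf p)\ge0\}$. Write $\mathbf q\preceq\mathbf p$ if $q_1\le p_1$ and $\nu(\mathbf q)\le\nu(\mathbf p)$. This is a partial order. We have $\det(\mathbf u_{k-1},\mathbf d_k)=\det(\mathbf u_k,\mathbf d_k)=1$. Downward induction from $\nu(\mathbf u_r)=0$ and $\nu(\mathbf d_r)=-1$ gives $\nu(\mathbf u_k)\ge0>\nu(\mathbf d_k)$. Along Γ, the first coordinate strictly increases and ν strictly decreases. So Γ is an antichain in K.

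Given $\mathbf q\in K$, let $\mathbf p$ be the last point of Γ with $p_1\le q_1$. We claim that $\mathbf p\preceq\mathbf q$. This is clear if $\mathbf p=\mathbf u_r$. Otherwise let $\mathbf p+\mathbf d$ be the next point of Γ, and write $\mathbf q=x\mathbf p+y\mathbf d$ with integers x, y. If $x\le0$, then $q_1\ge1$ forces $y\ge1$, and so $\nu(\mathbf q)<0$, which is false. Thus $x\ge1$. Now $q_1<p_1+d_1$ forces $y\le0$, and so $\nu(\mathbf q)\ge\nu(\mathbf p)$.

Consequently Γ is the set of minimal elements of any subset of K that contains Γ. Let $b_0$ exceed all coordinates in Γ, and let Φ say: if $\mathbf p\in K$ and $z\equiv z_0p_1\pmod R$, then $\mathbf q\in K$, $\mathbf q\preceq\mathbf p$ and $\mathbf q\ne\mathbf p$. □

*Proof of Proposition 12* Apply Theorem 13 to a PSPACE-complete language $\mathcal L$, and let x be an input. Extend $f(x,n)$ by the identity for $n\ge2^{\pi(|x|)}$.

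*Step 1: describing f by short formulas.* We use the Chinese remainder encoding of [21]. Let $R_0\ge2^{\pi(|x|)}$ be the product of the first $\pi(|x|)$ primes. For each map g of $\{1,\dots,5\}$ to itself, construct a circuit of polynomial size and fan-in two that decides whether $f(x,z\bmod R_0)=g$. Its input wires are the indicators of the possible residues of z modulo these primes.

Assign a further prime of polynomial size to each wire, and call the wire true if its prime divides z. Require that the input wires agree with the residues of z, that all gates are respected, and that the output is true. Each requirement depends on z modulo a product of at most three primes. Let $Z_g$ be the product of all the primes. The set $U_g$ of those $z\in[Z_g]$ that violate a requirement is a union of polynomially many progressions. For $0\le n<R_0$, we have $f(x,n)=g$ if and only if some $z\in[Z_g]\setminus U_g$ satisfies $z\equiv n\pmod{R_0}$.

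Apply Lemma 14, and treat $n\ge R_0$ by one more inequality. We obtain $b\ge R_0$ and short formulas $\Phi_g$ such that

$$f(x,n)=g\iff\exists z\ \forall\mathbf p\ \exists\mathbf q:\ \Phi_g(n,z,\mathbf p,\mathbf q), \tag{4.1}$$

where all six variables range over $\{0,\dots,b-1\}$.

*Step 2: evaluation by an automaton.* Write $y=(y_5,\dots,y_0)=(n,z,\mathbf p,\mathbf q)$. By *atoms* we mean the inequalities and congruences in all $\Phi_g$, together with $y_j\le0$ and $y_j\ge b-1$ for all j. Their number is fixed.

Suppose that an automaton $\mathcal A_0$ receives the truth values of the atoms for all y in lexicographic order. It can see where each of the nested loops begins and ends. With three bits for each g it evaluates (4.1), and it applies the resulting maps to a stored element of $\{1,\dots,5\}$. It resets its memory at $y=0$. It blocks only at the last y, and only if the stored element is then different from 1. This automaton does not depend on x, and it completes a sweep if and only if $x\in\mathcal L$.

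*Step 3: one variable.* For an integer affine function λ and $R\ge2$, the congruence $\lambda(y)\equiv0\pmod R$ means $\{\lambda(y)/R\}<1/R$. If H is an integer with $|\lambda|<H$ on the box, then $\lambda(y)\ge0$ means $\{\lambda(y)/(2H)\}<1/2$. So every atom has the form

$$\Big\{\varphi+\sum_j\gamma_jy_j\Big\}<\tau,\qquad 0\le\gamma_j<1,\quad0<\tau<1 .$$

Let Q be a common denominator of all these data. Put $B=12bQ$, $t=\sum_jy_jB^j$ and $\beta=\sum_j\gamma_jB^{-j}$. Modulo 1, the number $B^j\beta$ equals $\gamma_j$ plus an error in $[0,2/B)$. Hence $\beta t$ equals $\sum_j\gamma_jy_j$ plus an error in $[0,1/Q)$. The atom is therefore equivalent to the *test* $\{\varphi+\beta t\}<\tau$. If $\beta=0$, we replace it by 1.

The j-th digit of an integer t in base B is less than b if and only if $\{t/B^{j+1}\}<b/B$. This gives six more tests. All tests have period $B^6$ in t. As t runs through the integers that pass the six digit tests, the other tests supply the sweep of Step 2 over and over.

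*Step 4: progressions.* For real t, a test turns on at the points of $(\mathbb Z-\varphi)/\beta$ and off at the points of $(\mathbb Z+\tau-\varphi)/\beta$. Number these progressions $1,\dots,d-3$, and let progression $d-2$ be the *clock* $\mathbb Z$. Scale all of them by a common factor so that they lie in $d\mathbb Z$, and then shift progression j by j. This preserves the order of distinct points and breaks ties with the clock last. Finally add the progressions $j+d\mathbb Z$ for $j=d-1,d$. The d progressions are disjoint, and the last two ensure that no letter of the merged word is immediately repeated.

The automaton $\mathcal A$ stores the last letter, one bit for each test, and a state of $\mathcal A_0$. It blocks on a repeated letter and sets the bits at the on and off letters. At a clock letter it performs a step of $\mathcal A_0$ if the six digit bits are on. In any bi-infinite state sequence the bits are correct and every sweep begins with a reset. Thus $\mathcal A$ survives if and only if $x\in\mathcal L$. □

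### 4.2 Simulation of the automaton by rounding

Let $\mathcal A$ have the states $0,\dots,n-1$. Define the constants

$$\rho=\lfloor2\theta\rfloor,\qquad\kappa=\theta-\tfrac\rho2\in(0,\tfrac12),\qquad\mu=\tfrac12\min\{\kappa,\tfrac12-\kappa\},$$

$$g=\lceil1/\mu\rceil,\qquad D=9n\rho,\qquad E=3\rho(g+1).$$

Let $G\ge\rho d$ be a further integer constant. Finitely many terms below are $O(1/G)$, with implied constants that depend only on θ and $\mathcal A$. We take G so large that each of them is at most μ in absolute value.

**The digraph.** There are G *stations* $k\in\{0,\dots,G-1\}$, arranged cyclically. Station k has the *ring vertices* $(k,x)$, $x\in\mathbb Z/3n\mathbb Z$, and the arcs

$$(k,x)\to(k,x+1)\ \text{ for all }x,\qquad(k,3q)\to(k+1,3q+1)\ \text{ for all states }q .$$

For each pair $(j,r)\in[d]\times\{0,\dots,\rho-1\}$, a separate station is declared to be the *reader* $(j,r)$. If this station is k, it receives in addition

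- the arcs $(k,x)\to(k,x-1)$ for $x\ne0$;
- a *detour* $(k,0)\to s_0\to\dots\to s_g\to(k,3n-1)$ through new vertices;
- the arcs $(k,3q+2)\to(k+1,3\delta(q,j)+1)$ whenever $\delta(q,j)$ is defined.

A *pass* is a maximal part of a directed walk within one station, including its detour. We regard entry at $(k,3q+1)$ as being in state q. A pass that visits every ring vertex exactly once cannot change direction, so it is of one of two types. An *ascending* pass leaves from $(k,3q)$ and preserves the state. A *descending* pass takes the detour, leaves from $(k,3q+2)$, and makes $\mathcal A$ read the letter j.

**Modes and costs.** As in the reduction from directed to undirected Hamiltonian cycles [12], replace each vertex z by three modes $z^-,z^0,z^+$. Join $z^0$ to $z^-$ and $z^+$, and join $z^+$ to $\tilde z^-$ for every arc $z\to\tilde z$. Let $c(i,i)=0$, let $c(i,j)=1$ for joined modes, and let $c(i,j)=2$ otherwise. This is a metric, so the vectors $v_i=(c(i,k))_{k\in[M]}$ satisfy $\|v_i-v_j\|_\infty=c(i,j)$. Nothing so far depends on the input.

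**The function A.** Put $\Delta=(G+1)(D+E)$. Multiply all $\sigma_j$ and $P_j$ by $\lceil d\Delta/\mu\rceil$. The merged word is unchanged, distinct events are now more than $2\Delta$ apart, and $\sum_j\Delta/P_j\le\mu$. Put

$$\varepsilon=\sum_j\frac E{P_j},\qquad\bar a=\frac{1-\varepsilon}{9nG}.$$

Define $A_i=\psi_i+\rho/2$, where

$$\psi_i(t)=\begin{cases}\bar a\,t-\dfrac{\rho k}G+\eta&\text{for the ring modes of station }k,\\[2mm] \dfrac{t-\sigma_j}{P_j}-\kappa+\dfrac fg\Big(2\kappa-\dfrac\Delta{P_j}\Big)&\text{for the modes of }s_f\text{ in a reader }(j,r),\ 0\le f\le g.\end{cases} \tag{4.2}$$

There are $9nG$ ring modes, and E detour modes for each letter. Hence the slopes $a_i$ of A sum to 1. They are positive and satisfy $\rho a_i\le\mu$, since $\rho\bar a=O(1/G)$.

Let $L^0_i=0$ for ring modes and $L^0_i=r$ for the detour modes of reader $(j,r)$. Choose η so that $\sum_iA_i(0)=\sum_iL_i^0$. For a detour mode, (4.2) and $0\le r+\sigma_j/P_j<\rho$ give $|L^0_i-A_i(0)|<\theta$. The sum of $A_i(0)$ over the ring modes is $9n(\rho/2+G\eta)$, and its absolute value is thus at most $dE\theta$. Hence $\eta=O(1/G)$, and

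$$\|L^0-A(0)\|_\infty<\theta. \tag{4.3}$$

**Runs.** A *run* of a path is a maximal block of steps in the same mode i. Each of its steps raises $L_i-A_i$ by $1-a_i$. Since $(\rho+1)(1-a_i)\ge\rho+1-2\mu>2\theta$, a run of a feasible path has length at most ρ. We call a run *full* if its length is ρ. A path is *perfect* if all its runs are full and all its switches cost 1.

The *level* λ of a full run is the value of $L_i$ at its start, and its *phase* ψ is the value of $\psi_i$ at its midpoint. The lower bound in (Slack) at the start and the upper bound at the end of the run together say that

$$|\psi-\lambda|\le\kappa+\rho a_i/2. \tag{4.4}$$

Since $2\kappa+3\mu<1$, any two full runs of a feasible path satisfy, for every integer y,

$$|\psi-\psi'-y|\le2\mu\quad\Longrightarrow\quad\lambda-\lambda'=y. \tag{4.5}$$

**Lemma 15** *If $\mathcal A$ survives the merged word, there is a perfect path on $\{0,1,2,\dots\}$ that starts at $L^0$ and is strictly feasible for A.*

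*Proof* We describe a directed walk. A visit to a vertex z stands for three full runs in the modes $z^-,z^0,z^+$. An ascending pass then takes time D, and a descending pass takes time $D+E$.

Enter station 0 at time 0, in the state that a surviving state sequence has before the first nonnegative event. Let pass $p=0,1,\dots$ begin at time $t_p$. The event $e=\sigma_j+\lambda P_j$, $\lambda\ge0$, is *served* by the first pass through the reader $(j,\lambda\bmod\rho)$ that begins at or after e. Serving passes descend, and all other passes ascend. The serving pass lies within $[e,e+\Delta]$. Events are therefore served one at a time and in order, and all required arcs exist.

A detour run that serves e has level λ and midpoint in $[e,e+\Delta]$. By (4.2), it satisfies $|\psi-\lambda|\le\kappa$.

If $F_p$ events are served before pass p, then $t_p=pD+EF_p$. The number $F_p$ differs by at most 1 from the number of events in $[0,t_p)$, which differs by at most d from $t_p\sum_j1/P_j$. Thus $|(1-\varepsilon)t_p-pD|\le E(d+1)$. Division by $9nG$ gives $\bar at_p-\rho p/G=O(1/G)$. A ring run in pass p with midpoint t has level $\rho\lfloor p/G\rfloor$, so

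$$\psi-\lambda=\bar at-\rho p/G+\eta=O(1/G).$$

All runs therefore satisfy (4.4) strictly. Each mode has infinitely many runs, and $L_i-A_i$ increases during them and decreases otherwise. Together with (4.3), this proves strict feasibility. □

**Lemma 16** *If there is a perfect path on $\mathbb Z$ that is feasible for A, then $\mathcal A$ survives the merged word.*

*Proof* All slopes are positive, so every mode has infinitely many runs in both directions of time. The levels of these runs form a complete residue class modulo ρ, and each level occurs once.

*The path is a walk.* The two runs adjacent to a run of $z^0$ have modes in $\{z^-,z^+\}$. By (4.5), all three runs have the same level. Hence one neighbor has mode $z^-$ and the other has mode $z^+$. As the levels exhaust a residue class, every run of $z^\pm$ belongs to exactly one such triple. We call the triple a *visit* to z, and we give it the time, level and phase of its middle run.

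The only edges between outer modes join a plus mode to a minus mode, so all triples have the same orientation. The visits thus form a bi-infinite directed walk, traversed forwards or backwards in time.

*Every pass is complete.* Number the passes in the direction of the arcs, so that pass p lies in station $p\bmod G$. For a visit to a ring vertex at time t in pass p,

$$\psi-\rho\lfloor p/G\rfloor=\bar at-\rho p/G+\eta .$$

Between successive visits to ring vertices, t changes by at most $E+3\rho$ and p by at most 1. So this quantity changes by $O(1/G)$. By (4.5), the number $\lambda-\rho\lfloor p/G\rfloor$ is the same for all visits to ring vertices.

It follows from (4.4) that $\bar at-\rho p/G$ is bounded, so the walk is traversed forwards. It also follows that each ring vertex is visited exactly once in every pass through its station, since each of its levels occurs exactly once. Every pass is therefore ascending or descending, and $\mathcal A$ survives the bi-infinite word spelled by the detours.

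*The detours spell the merged word.* Along a detour for the letter j, the phases of successive visits differ by at most $3\rho/P_j+1/g\le2\mu$. By (4.5), these visits share a level λ. Associate this traversal of the detour with the event $e=\sigma_j+\lambda P_j$. Let $t<t'$ be the times of the visits to $s_0$ and $s_g$. Then (4.2) and (4.4) give

$$e-\rho/2\le t<t'\le e+\Delta+\rho/2 .$$

Events are more than $2\Delta$ apart, so the detours are taken in the order of their events. No event is associated with two traversals, because $\mathcal A$ would then read a letter twice in succession.

Each of the ρ readers for j accounts for a complete residue class of levels modulo ρ. These classes are distinct, since no event occurs twice. Hence they cover $\mathbb Z$, and every event occurs exactly once. □

### 4.3 Reduction to a constant control

A constant relaxed control generates a linear function, whereas the function A above is affine. We will reproduce A at the end of a long horizon. The next lemma joins the unknown solution before that point to a perfect path.

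**Lemma 17** *Let L and L′ be paths on $\{s,\dots,t\}$ that are feasible for the same nondecreasing function. Let $\sum_iL_i(s)=\sum_iL_i'(s)$ and $L(s)\le L'(t)$. Then there is a feasible path from $L(s)$ to $L'(t)$.*

*Proof* Consider the $t-s$ *jobs* $(i,k)$ with $L_i(s)<k\le L_i'(t)$. The *window* of a job is the interval of steps $r\in\{s+1,\dots,t\}$ with $\underline L_i(r-1)<k\le\overline L_i(r)$. A feasible path that raises coordinate i to k does so within this window.

If the window does not contain t, then $k\le\underline L_i(t-1)$, so L performs the job. If it does not contain $s+1$, then $k>\overline L_i(s+1)$, so L′ performs the job. In particular, no window is empty. For a proper subinterval I of the steps, all jobs with windows inside I are performed by one and the same path, so there are at most $|I|$ of them. Hall's theorem now assigns the jobs bijectively to steps in their windows.

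By step r, this assignment has performed every job $(i,k)$ with $k\le\underline L_i(r)$ and none with $k>\overline L_i(r)$. The corresponding path is feasible. □

*Proof of Theorem 10* Multiplying the matrices from Proposition 3 from left to right uses polynomial space.

For hardness, take an instance of Proposition 12 and construct $A(t)=A(0)+ta$ as in Sect. 4.2. Put $\phi=A(0)-L^0$. Then $\sum_i\phi_i=0$ and $\|\phi\|_\infty<\theta$. Let Π be a common denominator of a, φ and θ, and put

$$Z=\Pi M(\rho+1)^M+1,\qquad W=2\theta\Pi,\qquad H=\rho^2Z(2W+4).$$

Let $N_0$ be the least multiple of Π that exceeds $\theta\Pi(W+H)$. Define

$$\alpha=a+\phi/N_0,\qquad N_1=N_0+W,\qquad N_2=N_1+H.$$

The entries of α are positive and sum to 1, and all data are computable in polynomial time. On every grid, the constant control α generates the function $t\mapsto t\alpha$.

For integers $0\le t\le W+H$ we have

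$$(N_0+t)\alpha=A(t)+(N_0a-L^0)+t\phi/N_0 .$$

The middle term is an integer vector, and the last term has norm less than $1/\Pi$. The entries of $A(t)$ and the number θ are multiples of $1/\Pi$. Identify paths by shifting time by $N_0$ and labels by $N_0a-L^0$. On this time range, feasibility for α then implies feasibility for A, and strict feasibility for A implies feasibility for α.

*Case 1: $\mathcal A$ survives.* Let L be an optimal path for $(\alpha,N_1)$, and let L′ be the shifted path from Lemma 15. Both have coordinate sum $N_0$ at time $N_0$. Since $Wa_i\ge2\theta$ for all i, we have $L(N_0)\le L'(N_1)$. Follow L until $N_0$, then the path from Lemma 17 until $N_1$, and then L′. The switches at the times $N_0,\dots,N_1$ cost at most 2 each, so

$$\mathrm{OPT}(\alpha,N_2)-\mathrm{OPT}(\alpha,N_1)\le H/\rho+2W+2. \tag{4.6}$$

*Case 2: $\mathcal A$ does not survive.* Then no path that is feasible for A contains Z consecutive full runs joined by switches of cost 1. Otherwise two of these runs would have the same mode, the same starting time modulo Π, and the same value of $\overline L-L$ at their start. Repeating the part between these two starts would give a perfect feasible path on $\mathbb Z$, contrary to Lemma 16.

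Consider the last H steps of an optimal path for $(\alpha,N_2)$. Suppose that they form r runs, that $r_1$ of these runs are not full, and that $r_2$ of the switches between them cost 2. Then $\rho r\ge H+r_1$. Splitting the runs into groups of Z gives $r_1+r_2\ge\rho(2W+4)$. The cost of these steps is

$$r-1+r_2\ \ge\ \frac H\rho-1+\frac{r_1+r_2}\rho\ \ge\ \frac H\rho+2W+3 .$$

The first $N_1$ steps cost at least $\mathrm{OPT}(\alpha,N_1)$, so (4.6) fails.

Testing (4.6) therefore decides the problem of Proposition 12 from two values of OPT. □

**Remark 18** The number M in Theorem 10 is very large, and we have not tried to reduce it. The condition $2\theta\notin\mathbb N$ gives $\kappa>0$, which lets a full run move within a window proportional to the period of its mode. The proof does not cover integer values of 2θ.

## 5 Conclusion

For time-independent switching costs and piecewise polynomial relaxed controls, the DAG of [5] is repetitive enough for (SCARP) to be solved exactly in sublinear time. For piecewise constant controls the exponent $1-1/(m-1)$ is optimal among straight-line programs, and it vanishes for mixtures of two modes. These bounds are asymptotic in N. A matrix product costs more than the traversal of one layer, and we have not tested the method numerically.

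With sufficiently many modes and rational $\theta>1$, $2\theta\notin\mathbb N$, a constant relaxed control already makes the DAG carry out arbitrary polynomial-space computations. It remains open whether three modes admit an algorithm polynomial in $\log N$, and whether hardness persists when every switch has the same cost.

## References

1. Barrington, D.A.: Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J. Comput. Syst. Sci. **38**(1), 150–164 (1989)
2. Baryshnikov, Y.: Complexity of trajectories in rectangular billiards. Commun. Math. Phys. **174**, 43–56 (1995)
3. Berthé, V., Karimov, T., Ouaknine, J., Vahanwala, M., Worrell, J.: The monadic theory of toric words. arXiv:2311.04895 (2023)
4. Bestehorn, F., Hansknecht, C., Kirches, C., Manns, P.: A switching cost aware rounding method for relaxations of mixed-integer optimal control problems. In: 58th IEEE Conference on Decision and Control, pp. 7134–7139 (2019)
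5. Bestehorn, F., Hansknecht, C., Kirches, C., Manns, P.: Mixed-integer optimal control problems with switching costs: a shortest path approach. Math. Program. **188**, 621–652 (2021)
6. Bestehorn, F., Hansknecht, C., Kirches, C., Manns, P.: Non-uniform grid refinement for the combinatorial integral approximation. arXiv:2305.12846 (2023)
7. Bestehorn, F., Kirches, C.: Matching algorithms and complexity results for constrained mixed-integer optimal control with switching costs. Preprint, Optimization Online (2020)
8. Cai, J.-Y., Furst, M.: PSPACE survives constant-width bottlenecks. Int. J. Found. Comput. Sci. **2**(1), 67–76 (1991)
9. Charikar, M., Lehman, E., Liu, D., Panigrahy, R., Prabhakaran, M., Sahai, A., Shelat, A.: The smallest grammar problem. IEEE Trans. Inf. Theory **51**(7), 2554–2576 (2005)
10. Hieronymi, P., Nguyen, D., Pak, I.: Presburger arithmetic with algebraic scalar multiplications. arXiv:1805.03624 (2018)
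11. Huxley, M.N.: Area, Lattice Points, and Exponential Sums. Oxford University Press, Oxford (1996)
12. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
13. Kociumaka, T., Navarro, G., Prezza, N.: Towards a definitive compressibility measure for repetitive sequences. arXiv:1910.02151 (2019)
14. Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. **8**(4), 538–548 (1983)
15. Lifshits, Y., Mozes, S., Weimann, O., Ziv-Ukelson, M.: Speeding up HMM decoding and training by exploiting sequence repetitions. Algorithmica **54**(3), 379–399 (2009)
16. Lothaire, M.: Algebraic Combinatorics on Words, Chap. 2. Cambridge University Press, Cambridge (2002)
17. Nguyen, D., Pak, I.: Short Presburger arithmetic is hard. In: 58th IEEE Symposium on Foundations of Computer Science (2017). Full version: arXiv:1708.08179
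18. Raskhodnikova, S., Ron, D., Rubinfeld, R., Smith, A.: Sublinear algorithms for approximating string compressibility. Algorithmica **65**(3), 685–709 (2013)
19. Rytter, W.: Application of Lempel–Ziv factorization to the approximation of grammar-based compression. Theor. Comput. Sci. **302**, 211–222 (2003)
20. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. **133**, 1–23 (2012)
21. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: 5th ACM Symposium on Theory of Computing, pp. 1–9 (1973)
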